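# Combinatorial Semi-Bandit under Drift When the Best Action Stays the Same

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of non-stationary combinatorial semi-bandits grows as $\sqrt{NT}$ with $N$ switchings and as $V^{1/3}T^{2/3}$ with variation $V$. The lower bounds behind these rates move the optimal action. We ask what the changes cost when the optimal action does not move. For linear rewards they cost nothing. For non-linear rewards, we show that the cost is determined by the order $s\ge1$ of smoothness of the reward as a function of the arm means.

With $m$ probabilistically triggered arms, the minimax regret exceeds the stationary rate $\sqrt{mT}$ by $T(mN/T)^{s/(s+1)}$ in the switching case and by $T(mV/T)^{s/(s+2)}$ in the dynamic case. Without probabilistic triggering, the exponents become $\min\{s,2\}/2$ and $\min\{s,3\}/3$. These rates are tight up to logarithms and factors polynomial in the size of an action. The known rates are the case $s=1$, where they cannot be improved even if no expected reward ever changes. For every $s>1$ they can be improved, and probabilistic triggering makes the problem polynomially harder.

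## 1 Introduction

In the combinatorial multi-armed bandit (CMAB) problem, a player repeatedly selects an action, which triggers some of $m$ base arms and reveals their outcomes. The expected reward is a known, possibly non-linear function of the unknown arm means. Although there may be exponentially many actions, the regret in a stationary environment is polynomial in $m$.

Chen et al. (2021a) let the outcome distribution change over time. They measure the change by the number of switchings $N$ or by the variation $V$ of the means. Their model allows every monotone reward satisfying a Lipschitz condition called triggering probability modulated (TPM) bounded smoothness. They obtain regret of order $V^{1/3}T^{2/3}$ in this model, and $\sqrt{NT}$ for linear rewards.

A changing environment creates two difficulties: old samples become inaccurate, and the optimal action may be replaced. The usual lower bounds exploit the second. In many applications only the first is present. For example, the loads on all links of a network may fluctuate while one route remains the best. This leads to our question.

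> *How much regret do $N$ and $V$ cause when the optimal action stays the same?*

The question is trivial for ordinary bandits and linear rewards, where adversarial algorithms achieve $\sqrt T$ regret under arbitrary changes. It becomes substantial when the reward is non-linear and there are too many actions to try individually. The player must then evaluate actions from the arm means, and these means may move before they have been estimated.

We answer the question for rewards with $s$ bounded derivatives, in the Hölder sense. The minimax regret is $\sqrt{mT}$ plus the following term.

| | Switching case | Dynamic case |
|---|---|---|
| With probabilistic triggering | $T\,(mN/T)^{s/(s+1)}$ | $T\,(mV/T)^{s/(s+2)}$ |
| Without probabilistic triggering | $T\,(mN/T)^{\min\{s,2\}/2}$ | $T\,(mV/T)^{\min\{s,3\}/3}$ |

Our contributions are the following.

**1.** We prove the upper bounds in the first row, for known $N$ or $V$. They hold against the best fixed action on every sequence of distributions, and the arms may be correlated. They improve on $\sqrt{NT}$ and $V^{1/3}T^{2/3}$ for every $s>1$.

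**2.** We prove the faster rates in the second row. Here the cost becomes linear in $N$ at $s=2$ and linear in $V$ at $s=3$.

**3.** We prove matching lower bounds for all four entries. In the hard instances, the expected reward of every action is constant over time. In particular, both thresholds are exact, and with probabilistic triggering no finite order of smoothness makes the cost linear.

The upper bounds are information-theoretic. They use the minimax theorem and do not give an efficient algorithm.

### 1.1 Related works

**Non-stationary bandits.** The variation budget was introduced to bandits by Besbes et al. (2014). The work closest to ours is Chen et al. (2021a), whose model extends Wang and Chen (2017). Cheung et al. (2019) study drifting semi-bandits with linear rewards. Wei and Luo (2021) turn optimistic algorithms into parameter-free algorithms with regret of order $\min\{\sqrt{NT},\,V^{1/3}T^{2/3}+\sqrt T\}$. To our knowledge, no better rate in $N$ or $V$ with polynomial dependence on $m$ and the action size was known for general smooth rewards, even against a fixed action. For ordinary bandits, Abbasi-Yadkori et al. (2022) and Suk and Kpotufe (2022) pay only for changes of the best arm. Suk (2024) studies means that are smooth in time, whereas our smoothness concerns the reward function.

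**Adversarial environments.** Linear semi-bandits have $\sqrt T$ regret under arbitrary changes (Audibert et al., 2014). For non-linear rewards with full-bandit feedback, Chen et al. (2021b) prove lower bounds exponential in the action size, and suggest studying models between the stochastic and adversarial ones. Adversarial transitions in Markov decision processes are also exponentially hard (Tian et al., 2021). There, Jin et al. (2023) obtain regret additive in the total deviation from one fixed model. That deviation can be of order $T$ after a single switch.

**Techniques.** We use the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016; see Bubeck and Sellke, 2020, for semi-bandits) and its combination with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Our estimates combine Steklov smoothing (DeVore and Lorentz, 1993), higher-order jackknife extrapolation (see Jiao and Han, 2020), and the test of Lepski (1991). The lower bound uses moment matching, as in the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011), together with a planted parity.

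## 2 Model

There are $m$ base arms and a finite action space $\mathbb S$, with $2\le m\le T$ and $|\mathbb S|\ge2$. The environment obliviously chooses $D_1,\dots,D_T$ from a class $\mathbb D$ of distributions on $[0,1]^m$. Let $\mu_t$ be the mean of $D_t$.

In round $t$ the player selects $S_t$, and an outcome $X^{(t)}\sim D_t$ is drawn. A random set $\tau_t$ of arms is triggered, and their outcomes are observed. We write $p_i^{D,S}$ for the probability that $S$ triggers arm $i$ under $D$. Each action can trigger at most $K$ different arms. The player receives a reward with mean $r_{S_t}(\mu_t)$, where $r_S:[0,1]^m\to[0,1]$. Everything except the sequence $(D_t)$ is known.

The non-stationarity is measured by
$$N=1+\sum_{t=2}^T\mathbb I\{D_t\ne D_{t-1}\},\qquad V=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty .$$
The player is given an upper bound on $N$ (the switching case) or on $V$ (the dynamic case). We denote this budget by the same letter. We assume it is at most $T/m$, since our rates reach $T$ at that point.

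**Definition 1 (Regret).** The regret of an algorithm is
$$\mathrm{Reg}=\max_{S\in\mathbb S}\sum_{t=1}^Tr_S(\mu_t)-\mathbb E\sum_{t=1}^Tr_{S_t}(\mu_t).$$

When one action is optimal in all rounds, this equals the $(1,1)$-approximation non-stationary regret of Chen et al. (2021a).

**Assumption 1 (Unbiased Feedback).** For every $D\in\mathbb D$ with mean $\mu$ and every action $S$, we have $\mathbb E[X_i\mid i\in\tau]=\mu_i$ whenever $p_i^{D,S}>0$.

**Assumption 2 (TPM Bounded Smoothness).** There are numbers $p_i^S\ge0$ with $p_i^S\le p_i^{D,S}$ for all $D\in\mathbb D$, such that for all $\mu,\mu'\in[0,1]^m$,
$$|r_S(\mu)-r_S(\mu')|\le\sum_ip_i^S|\mu_i-\mu_i'|.$$

**Assumption 3 (Smoothness of Order $s$).** Let $a=\lceil s\rceil$ and $\gamma=s-a+1$. All partial derivatives of $r_S$ of order at most $a-1$ are bounded by $1$ in absolute value. Each partial derivative $g$ of order $a-1$ satisfies $|g(\mu)-g(\mu')|\le\|\mu-\mu'\|_1^\gamma$.

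Assumption 1 is implicit in the usual analyses of CMAB. When the triggering probabilities do not depend on $D$, Assumption 2 is the TPM condition of Wang and Chen (2017). Otherwise it is stronger, because its weights are fixed. For $s=1$, Assumption 3 follows from Assumption 2. Other constants in these assumptions can be removed by rescaling the reward.

We say that there is *no probabilistic triggering* if $p_i^{D,S}=p_i^S\in\{0,1\}$ throughout. We write $x\lesssim y$ if $x\le C(K\ln(2mT))^c\,y$, where $C$ and $c$ depend only on $s$.

## 3 Regret Upper Bounds for Smooth Rewards

### 3.1 General case with probabilistically triggered arms

**Theorem 1.** *Under Assumptions 1–3, there is an algorithm that, given $N$, guarantees*
$$\mathrm{Reg}\lesssim\sqrt{mT\ln|\mathbb S|}+T\Big(\frac{mN}T\Big)^{\frac s{s+1}},$$
*and there is an algorithm that, given $V$, guarantees*
$$\mathrm{Reg}\lesssim\sqrt{mT\ln|\mathbb S|}+T\Big(\frac{mV}T\Big)^{\frac s{s+2}}.$$

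At $s=1$ these are the familiar rates $\sqrt{mNT}$ and $(mV)^{1/3}T^{2/3}$. The theorem needs neither monotonicity nor the realized rewards.

By the minimax theorem, it suffices to bound the Bayesian regret for every prior on the sequence $(D_t)$ and a comparator $S^*$. We do so for Algorithm 1. It keeps only one bit per round, which removes the correlations between arms.

> **Algorithm 1: Thompson sampling with one bit per round**
>
> **Input:** a finitely supported prior on pairs $((D_t)_{t\le T},S^*)$.
>
> For $t=1,\dots,T$:
> 1. Let $Q_t$ be the posterior of $S^*$ given the earlier records. Play $S_t\sim Q_t$.
> 2. Select at most one arm $i_t\in\tau_t$, each with probability $1/K$.
> 3. If an arm is selected, draw $Z_t\sim\mathrm{Bernoulli}(X^{(t)}_{i_t})$.
> 4. Record $(S_t,i_t,Z_t)$, leaving the last two entries empty if no arm is selected.

The proof splits the reward into components of widths $h=1,\frac12,\frac14,\dots$, up to a constant factor. The component of width $h$ has slope at most about $\min\{p_i^S,h^{s-1}\}$ in arm $i$. Its value at $\mu_t$ can be estimated with negligible bias from the *next* $h^{-2}$ samples of each arm, provided the means do not move.

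These estimates appear only in the analysis, so they may use future samples. The delay costs only $\sqrt{mT\ln|\mathbb S|}$, because the posterior has limited room to move. Movement of the means during the delay costs
$$\lambda\, m\min\{N/h,\;V/h^2\},$$
where $\lambda$ bounds the ratio of slope to triggering probability. Ignoring all widths below $\delta$ costs $T\delta^s$. Theorem 1 follows from $\lambda\lesssim1$ and the best choice of $\delta$.

### 3.2 Faster rates in a special case

Without probabilistic triggering, the ratio $\lambda$ is only about $h^{s-1}$. Fine components of the reward then become much cheaper.

**Theorem 2.** *Suppose in addition that there is no probabilistic triggering. Then the two guarantees in Theorem 1 improve to*
$$\mathrm{Reg}\lesssim\sqrt{mT\ln|\mathbb S|}+T\Big(\frac{mN}T\Big)^{\frac{\min\{s,2\}}2}
\quad\text{and}\quad
\mathrm{Reg}\lesssim\sqrt{mT\ln|\mathbb S|}+T\Big(\frac{mV}T\Big)^{\frac{\min\{s,3\}}3}.$$

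For example, take $s=2$ and $V=\sqrt T$. The bound of Chen et al. (2021a) has order $T^{5/6}$. Theorem 1 gives $T^{3/4}$, and Theorem 2 gives $T^{2/3}$.

## 4 Matching Lower Bounds

**Theorem 3.** *Let $H=\lceil\log_2(100mT)\rceil$ and $K=H(4H^2+1)$, and suppose $m\ge2K$. Fix $s\ge1$ and a budget $N\ge1$ or $V>0$. There is an instance satisfying Assumptions 1–3 on which every algorithm has, for some sequence within the budget,*
$$\mathrm{Reg}\gtrsim T\Big(\frac{mN}T\Big)^{\frac s{s+1}}\qquad\text{or}\qquad\mathrm{Reg}\gtrsim T\Big(\frac{mV}T\Big)^{\frac s{s+2}},$$
*respectively. There is also such an instance without probabilistic triggering, with exponents $\min\{s,2\}/2$ and $\min\{s,3\}/3$.*

*In these instances $|\mathbb S|\le m^K$, each $r_S$ is monotone, and the realized reward is a function of the observed outcomes. Along the hard sequences, $r_S(\mu_t)$ does not depend on $t$ for any $S$, and the optimal action is unique.*

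Ordinary stationary bandits satisfy our assumptions for every $s$ and have minimax regret $\Omega(\sqrt{mT})$ (Auer et al., 2002). Also, $K$ is polylogarithmic in Theorem 3. Hence Theorems 1 and 2 are tight up to logarithmic factors over instances with this $K$ and $|\mathbb S|\le m^K$. A large action space is necessary, since EXP3 on the realized rewards has regret $\tilde O(\sqrt{|\mathbb S|T})$.

The instances satisfy all assumptions of Chen et al. (2021a). Thus their rate $V^{1/3}T^{2/3}$ is optimal for their model even when there is no moving optimum to track.

In the construction, the means lie on a lattice of spacing $\delta$, and the parities of their lattice indices identify a hidden action. Smoothness allows this action an advantage of about $\delta^s$. Moment matching ensures that a parity cannot be read from fewer than about $\delta^{-2}$ samples. Before the player can read enough parities, the environment draws a new encoding of the same action.

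The advantage has slope about $\delta^{s-1}$. The TPM condition therefore allows the relevant arms to be triggered with probability as small as $\delta^{s-1}$. This slows the player down and produces the different exponents in the first row of the table.

## 5 Conclusion and Further Works

We determined the cost of non-stationarity in combinatorial semi-bandits when the benchmark is a fixed action. The rates $\sqrt{NT}$ and $V^{1/3}T^{2/3}$ are the Lipschitz endpoints of families indexed by the smoothness of the reward. Probabilistic triggering leaves the exponents unchanged only at those endpoints.

Several questions remain. Our algorithms need $N$ or $V$, and we do not know whether the same rates can be attained without them. We have not addressed computation or optimized the dependence on $K$. Finally, our upper bounds use fixed weights in the TPM condition, and it would be useful to let these weights depend on the current distribution.

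# Appendix

## A Omitted Proofs in Section 3

We first collect the analytic tools. We then prove two lemmas about Algorithm 1, bound the regret of one component of the reward, and sum over the components. Throughout, $d=\lceil\log_2T\rceil+1$ and $\iota=5\ln(2mT)$.

### A.1 Fundamental definitions and tools

By Assumption 2, $r_S$ depends only on the at most $K$ coordinates with $p_i^S>0$. The same will hold for every function derived from $r_S$.

**Proposition 1 (Minimax Theorem).** *Let $\mathcal P$ be a finite set, $\mathcal Y$ any nonempty set, and $L:\mathcal P\times\mathcal Y\to\mathbb R$ a bounded function. Then*
$$\min_\xi\sup_{y}\mathbb E_{\pi\sim\xi}L(\pi,y)=\sup_\Pi\min_\pi\mathbb E_{y\sim\Pi}L(\pi,y),$$
*where $\xi$ ranges over distributions on $\mathcal P$ and $\Pi$ over finitely supported distributions on $\mathcal Y$.*

This follows from von Neumann's theorem on finite subsets of $\mathcal Y$ and compactness of the simplex.

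**Proposition 2 (Markov Brothers' Inequality).** *A polynomial $P$ of degree at most $d$ on an interval of length $\ell$ satisfies $\|P'\|_\infty\le(2d^2/\ell)\|P\|_\infty$.*

**Lemma 1 (Smoothing).** *For each $0<h\le1/a$ there is a function $r_S^h\in C^d([0,1]^m)$ such that:*

1. *$|r_S-r_S^h|\lesssim h^s$.*
2. *$|\partial_ir_S^h|\le2^ap_i^S$. If $s>1$, also $|\partial_i(r_S-r_S^h)|\lesssim h^{s-1}$.*
3. *Every partial derivative of $r_S^h$ of order $d$ is bounded by $2^a(2d/h)^d$.*

*Proof.* Let $Y$ be the average of $d$ independent uniform points of $[0,1]^m$. Define
$$r_S^h(x)=\sum_{j=1}^a(-1)^{j-1}\binom aj\,\mathbb E\,r_S\big((1-jh)x+jhY\big).$$

Up to sign, $r_S(x)-r_S^h(x)$ is the expected $a$-th finite difference, with step $h$, of $\phi(u)=r_S(x+u(Y-x))$. The derivative $\phi^{(a-1)}$ is $\gamma$-Hölder with constant $K^s$. Hence this difference is at most $K^sh^s$, which proves (1).

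The first bound in (2) follows from Assumption 2. For the second, $\partial_i(r_S-r_S^h)(x)$ is, up to sign, the expected $a$-th difference of
$$u\mapsto(1-u)\,\partial_ir_S(x+u(Y-x)).$$
The derivative of order $a-2$ of this function is $\gamma$-Hölder with constant $\lesssim1$. Its differences of order $a-1$, and hence those of order $a$, are therefore $\lesssim h^{s-1}$.

For (3), note that $jhY$ is a sum of $d$ independent uniform vectors on cubes of side $jh/d$. Differentiating an average over one such cube replaces the average in that coordinate by a difference quotient. This multiplies the supremum norm by at most $2d/h$. Use a different cube for each of the $d$ derivatives. ∎

**Lemma 2 (Extrapolation).** *For $0<h\le1$, let $b=\lceil(4eKd/h)^2\rceil$, and let $\bar b$ be the least power of two with $\bar b\ge4d^2b$. There are weights $c_b,\dots,c_{\bar b}$ with $\sum_n|c_n|\le2$ and the following property.*

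*Let $f\in C^d([0,1]^m)$ depend on at most $K$ coordinates, with partial derivatives of order $d$ bounded by $A(2d/h)^d$. Let $\bar y_n$ have independent coordinates with $n\bar y_{i,n}\sim\mathrm{Bin}(n,\mu_i)$. Then*
$$\Big|\sum_nc_n\,\mathbb Ef(\bar y_n)-f(\mu)\Big|\le A/T.$$

*Proof.* Since $b\ge4d^2$, every point of $[0,1/b]$ is within $1/(4d^2b)$ of some $1/n$ with $b\le n\le\bar b$. By Proposition 2, every polynomial $P$ of degree at most $d$ satisfies, on this interval,
$$\|P\|_\infty\le\max_n|P(1/n)|+\tfrac12\|P\|_\infty .$$
Thus $|P(0)|\le2\max_n|P(1/n)|$. By the Hahn–Banach theorem, there are weights with $\sum_n|c_n|\le2$ and $\sum_nc_nP(1/n)=P(0)$ for all such $P$.

Let $F$ be the Taylor polynomial of $f$ at $\mu$ of degree $d-1$. The moment $\mathbb E\bar y_{i,n}^k$ is a polynomial in $1/n$ of degree at most $k$, with constant term $\mu_i^k$. By independence, $\mathbb EF(\bar y_n)$ is a polynomial in $1/n$ of degree less than $d$, with constant term $F(\mu)$. Hence $\sum_nc_n\mathbb EF(\bar y_n)=f(\mu)$.

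Since $d!\ge(d/e)^d$, the Taylor remainder is at most $A(2e\|\bar y_n-\mu\|_1/h)^d$, where the norm runs over the relevant coordinates. Integrating Hoeffding's inequality shows that each coordinate of $\bar y_n-\mu$ has $L^d$ norm at most $\sqrt{d/n}$. The expected remainder is therefore at most
$$A\big(2eK\sqrt{d/b}\,/h\big)^d\le A2^{-d}\le A/(2T).$$
Multiplying by $\sum_n|c_n|\le2$ finishes the proof. ∎

### A.2 Waiting times and movement of the posterior

Fix a prior supported on sequences within the budget, and run Algorithm 1. Let $\mathcal F_t$ be generated by the records before round $t$. We call $Z_t$ a *sample* of arm $i_t$.

By Assumption 1, given the environment, the past, $S_t$ and $i_t=i$, this sample is Bernoulli with mean $\mu_{i,t}$. We may therefore give each arm its own stack of independent uniform variables. Each sample is generated as $\mathbb I\{U\le\mu_{i,t}\}$, using the next unused $U$ in that stack.

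For the analysis only, add a round $T+1$ that reveals $\bar b$ further samples of every arm, with $\mu_{T+1}=\mu_T$. Then $Q_u=\Pr\{S^*=\cdot\mid\mathcal F_u\}$ is a martingale for $u\le T+2$.

Let $n_i(t,u)$ be the number of samples of arm $i$ in rounds $t,\dots,u-1$. For $u\le T+1$ and $n\ge1$, define
$$q_{i,t}=\sum_SQ_t(S)p_i^S,\qquad I_i(u,n)=\{t\le\min(u,T):n_i(t,u)<n\}.$$
Thus $I_i(u,n)$ consists of the rounds that are still waiting, at time $u$, for their next $n$ samples of arm $i$.

**Lemma 3 (Waiting).** *Let $\Lambda_n=2K(n+\iota)+1$. There is an event $\mathcal N$ with $\Pr\{\neg\mathcal N\}\le mT^2e^{-\iota}$ on which*
$$\sum_{t\in I_i(u,n)}q_{i,t}\le\Lambda_n\qquad\text{for all }i,u,n.\tag{1}$$
*Moreover, for every $i$ and $n$,*
$$\mathbb E\max_u\sum_{t\in I_i(u,n)}\big(q_{i,t}+p_i^{S^*}\big)\lesssim n.\tag{2}$$

*Proof.* Given $\mathcal F_v$, arm $i$ is sampled in round $v$ with probability at least $q_{i,v}/K$. Consequently,
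$$\mathbb E\exp\Big(\frac{1-e^{-1}}K\sum_{v=t}^{u-1}q_{i,v}-n_i(t,u)\Big)\le1.$$
Let $\mathcal N$ be the event that $\sum_{v=t}^{u-1}q_{i,v}\le2K(n_i(t,u)+\iota)$ for all $i$ and all $t<u\le T+1$. Markov's inequality and a union bound give the stated probability. The set $I_i(u,n)$ is an interval, and applying this inequality at its left endpoint gives (1).

Let $q_{\min}=\min_{t\le T}q_{i,t}$. We have $q_{i,t}=\mathbb E[p_i^{S^*}\mid\mathcal F_t]$. Stopping at the first time that $q_{i,t}\le x$ gives
$$\mathbb E\big[p_i^{S^*}\,\mathbb I\{q_{\min}\le x\}\big]\le x .$$
Integrating this bound yields $\mathbb E[p_i^{S^*}\min\{1/q_{\min},T\}]\le1+\ln T$.

On $\mathcal N$, inequality (1) implies $|I_i(u,n)|\le\Lambda_n\min\{1/q_{\min},T\}$ for every $u$. Hence the left side of (2) is at most $\Lambda_n(2+\ln T)+2T\Pr\{\neg\mathcal N\}\lesssim n$. ∎

For $n\le\bar b$, let $\sigma(i,t,n)\le T+2$ be the first $u$ with $n_i(t,u)\ge n$. This is a stopping time.

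**Lemma 4 (Movement of the Posterior).** *For $1\le n\le\bar b$,*
$$\sum_{i=1}^m\sum_{t=1}^T\mathbb E\sum_Sp_i^S\big|Q_{\sigma(i,t,n)}(S)-Q_t(S)\big|\lesssim\sqrt{nmT\ln|\mathbb S|}.$$

*Proof.* Let $\psi(x,y)=x\ln(x/y)-x+y$, so that $\psi(x,y)\ge(x-y)^2/(2(x+y))$. Define
$$J_{i,u}=\mathbb E\Big[\sum_Sp_i^S\,\psi\big(Q_{u+1}(S),Q_u(S)\big)\Bigm|\mathcal F_u\Big].$$
Without the weights $p_i^S$, this is the expected decrease in the entropy of the posterior. Since $\psi\ge0$, $p_i^S\le1$ and $\sum_ip_i^S\le K$,
$$0\le J_{i,u}\le\ln|\mathbb S|,\qquad\mathbb E\sum_{i,u}J_{i,u}\le K\ln|\mathbb S|.\tag{3}$$

Write $\sigma=\sigma(i,t,n)$. By optional stopping, the conditional expectation of $\psi(Q_\sigma(S),Q_t(S))$ given $\mathcal F_t$ equals that of $Q_\sigma(S)\ln Q_\sigma(S)-Q_t(S)\ln Q_t(S)$. This difference telescopes over the rounds, so
$$\mathbb E\Big[\sum_Sp_i^S\psi\big(Q_\sigma(S),Q_t(S)\big)\Bigm|\mathcal F_t\Big]=\mathbb E\Big[\sum_{u=t}^{\sigma-1}J_{i,u}\Bigm|\mathcal F_t\Big].$$
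Optional stopping also gives $\mathbb E[\sum_Sp_i^S(Q_\sigma(S)+Q_t(S))\mid\mathcal F_t]=2q_{i,t}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sum_Sp_i^S|Q_\sigma(S)-Q_t(S)|\Bigm|\mathcal F_t\Big]\le2\Big(q_{i,t}\,\mathbb E\Big[\sum_{u=t}^{\sigma-1}J_{i,u}\Bigm|\mathcal F_t\Big]\Big)^{1/2}.$$

Now $t\le u<\sigma$ holds exactly when $t\in I_i(u,n)$. Summing over $i,t$ and applying Cauchy–Schwarz again bounds the quantity in the lemma by
$$2\Big(mT\;\mathbb E\sum_{i,u}J_{i,u}\sum_{t\in I_i(u,n)}q_{i,t}\Big)^{1/2}.$$
By (1) and (3), the expectation is at most
$$\Lambda_nK\ln|\mathbb S|+m(T+1)T\Pr\{\neg\mathcal N\}\ln|\mathbb S|\lesssim n\ln|\mathbb S|.\qquad∎$$

### A.3 Regret of a single component

For random functions $G_t:\mathbb S\to\mathbb R$, define
$$\mathcal R(G)=\sum_{t=1}^T\mathbb E\Big[G_t(S^*)-\sum_SQ_t(S)G_t(S)\Big].$$
For a family $f=(f_S)$ of functions of the means, $\mathcal R(f)$ denotes this quantity with $G_t(S)=f_S(\mu_t)$. The map $\mathcal R$ is linear, and $\mathcal R(r)$ is the Bayesian regret of Algorithm 1.

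**Lemma 5 (One Component).** *Let $1/(2aT)\le h\le1$ and $\lambda\lesssim1$. Suppose each $f_S\in C^d([0,1]^m)$ satisfies $|\partial_if_S|\le\lambda p_i^S$, and its partial derivatives of order $d$ are bounded by $2^{a+1}(2d/h)^d$. Then*
$$\mathcal R(f)\lesssim\sqrt{mT\ln|\mathbb S|}+\lambda m\,\Gamma(h),$$
*where $\Gamma(h)=N/h$ in the switching case and $\Gamma(h)=V/h^2$ in the dynamic case.*

*Proof.* Take $b,\bar b$ and $c_n$ from Lemma 2. Note that $\bar b\lesssim h^{-2}$.

**Step 1: an ideal estimate.** Fix $t$. Let $z_{i,1},\dots,z_{i,\bar b}$ be the first $\bar b$ samples of arm $i$ from round $t$ onward. Let $y_{i,k}$ be obtained by comparing the uniform variable behind $z_{i,k}$ with $\mu_{i,t}$. Write $\bar z_{i,n}$ and $\bar y_{i,n}$ for the averages of the first $n$ terms.

Given the environment, $S^*$ and $\mathcal F_t$, the unused uniform variables are independent and uniform. Thus the $y_{i,k}$ are independent Bernoulli variables with means $\mu_{i,t}$. For $G_t^\circ(S)=\sum_nc_nf_S(\bar y_n)$, Lemma 2 gives
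$$|\mathcal R(f)-\mathcal R(G^\circ)|\le2^{a+2}.\tag{4}$$

**Step 2: an observable estimate.** Put $\rho_n=2\sqrt{\iota/n}$. Let $\hat n_i\le\bar b$ be the largest integer such that
$$|\bar z_{i,n}-\bar z_{i,n'}|\le2\rho_{n'}\qquad\text{for all }n'\le n\le\hat n_i .$$
Define $x_{i,n}=\bar z_{i,\min(n,\hat n_i)}$ and $G_t(S)=\sum_nc_nf_S(x_n)$. Whatever the environment does,
$$|x_{i,n}-x_{i,n'}|\le2\rho_{n'}\qquad\text{for all }n'\le n.\tag{5}$$

**Step 3: regret of the observable estimate.** We build $G_t$ by successive updates. Start with every $x_{i,n}$ replaced by $0$. The resulting function of $S$ is deterministic, so it contributes zero to $\mathcal R$.

For $0\le j\le\log_2\bar b$, update $(i,j)$ sets coordinate $i$ of the $n$-th argument to $x_{i,\min(n,2^j)}$, for every $n$. Perform the updates in the order of the times $\sigma(i,t,2^j)$, breaking ties by $j$ and then by $i$. After the last update we have $G_t$.

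Let $\Delta(S)$ be the change caused by update $(i,j)$, and write $\sigma=\sigma(i,t,2^j)$. Then $\Delta$ is $\mathcal F_\sigma$-measurable. By (5), and trivially for $j=0$, we have $|\Delta(S)|\lesssim p_i^S2^{-j/2}$. Therefore
$$\mathbb E\Big[\Delta(S^*)-\sum_SQ_t(S)\Delta(S)\Big]=\mathbb E\sum_S\big(Q_\sigma(S)-Q_t(S)\big)\Delta(S)\lesssim2^{-j/2}\,\mathbb E\sum_Sp_i^S|Q_\sigma(S)-Q_t(S)|.$$
Sum over $i$ and $t$ using Lemma 4 with $n=2^j$. The powers of $2^j$ cancel. Summing over the logarithmically many $j$ gives
$$\mathcal R(G)\lesssim\sqrt{mT\ln|\mathbb S|}.\tag{6}$$

**Step 4: comparing the estimates.** Let $e_{i,t}=\max_{n\le\bar b}|x_{i,n}-\bar y_{i,n}|$ and $w_{i,t}=q_{i,t}+p_i^{S^*}$. The Lipschitz bound gives
$$|\mathcal R(G)-\mathcal R(G^\circ)|\le2\lambda\sum_{i,t}\mathbb E[w_{i,t}e_{i,t}].\tag{7}$$

Call $(i,t)$ *nice* if $|\bar y_{i,n}-\mu_{i,t}|\le\rho_n/2$ for all $n\le\bar b$. By Hoeffding's inequality, this fails with probability at most $2\bar be^{-2\iota}$. Pairs that are not nice thus contribute $\lesssim1$ to (7). For nice pairs,
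$$|\bar y_{i,n}-\bar y_{i,n'}|\le\rho_{n'}\qquad\text{for all }n'\le n.\tag{8}$$

*Dynamic case.* Consider a nice pair, and let $\eta=\max_n|\bar z_{i,n}-\bar y_{i,n}|$. For $n\le\hat n_i$, the error $|x_{i,n}-\bar y_{i,n}|$ is at most $\eta$. If $\hat n_i<\bar b$, the test fails at $n=\hat n_i+1$ for some $n'\le\hat n_i$. Then (8) gives $\rho_{\hat n_i}\le\rho_{n'}\le2\eta$. For $n>\hat n_i$, the error is therefore at most $\eta+\rho_{\hat n_i}\le3\eta$. Hence
$$e_{i,t}\le3\eta\le3\sum_{k\le\bar b}\frac{\mathbb I\{z_{i,k}\ne y_{i,k}\}}k .$$

The weight $w_{i,t}$ and the round $v$ of the $k$-th sample are determined before its uniform variable is used. Given them and the environment, the two bits disagree with probability
$$|\mu_{i,v}-\mu_{i,t}|\le\sum_{u=t+1}^T\|\mu_u-\mu_{u-1}\|_\infty\,\mathbb I\{t\in I_i(u,\bar b)\}.$$
Exchange the sums over $t$ and $u$, and apply (2). The nice pairs of each arm contribute $\lesssim V\bar b\lesssim V/h^2$ to the sum in (7).

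*Switching case.* Consider a nice pair. If all $z_{i,k}$ equal $y_{i,k}$, then (8) gives $e_{i,t}=0$. Otherwise let $k$ be the first disagreement. If $k\ge2$, then $x_{i,n}=\bar y_{i,n}$ for $n<k$, and (5) and (8) give $e_{i,t}\le3\rho_{k-1}$. If $k=1$, then $e_{i,t}\le1$. In both cases $e_{i,t}\lesssim k^{-1/2}$.

A disagreement requires a switch after $t$. If $u>t$ is the first round with $D_u\ne D_{u-1}$, then $n_i(t,u)<k\le\bar b$. Consequently,
$$e_{i,t}\lesssim\sum_{u:\,D_u\ne D_{u-1}}\ \sum_{j=0}^{\log_2\bar b}2^{-j/2}\,\mathbb I\{t\in I_i(u,2^j)\}.$$
By (2), the nice pairs of each arm contribute $\lesssim N\sum_j2^{j/2}\lesssim N/h$ to the sum in (7).

In both cases, (7) is $\lesssim1+\lambda m\Gamma(h)$. Combining this with (4) and (6) proves the lemma. ∎

### A.4 Proof of Theorems 1 and 2

Fix $\delta\in[1/T,1]$. Let $h_l=2^{-l}/a$, and let $L$ be the first index with $h_L\le\delta$. Then $h_L\ge\delta/(2a)$. Define
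$$f^0=r^{h_0},\qquad f^l=r^{h_l}-r^{h_{l-1}}\quad(1\le l\le L).$$
Lemma 1 gives
$$\Big|r_S-\sum_{l=0}^Lf_S^l\Big|\lesssim\delta^s,\qquad|\partial_if_S^l|\lesssim\min\{p_i^S,\,h_l^{s-1}\}.$$
For $l=0$ or $s=1$, the second bound uses only $|\partial_i r_S^h|\le 2^ap_i^S$, since $h_l^{s-1}$ is then a constant.

Thus Lemma 5 applies to $f^l$ with $h=h_l$ and some $\lambda_l\lesssim1$. Without probabilistic triggering we may take $\lambda_l\lesssim h_l^{s-1}$. By linearity,
$$\mathcal R(r)\lesssim\sqrt{mT\ln|\mathbb S|}+T\delta^s+m\sum_{l=0}^L\lambda_l\Gamma(h_l).$$
The following table bounds the last term and gives our choice of $\delta$.

| Case | Last term | $\delta$ |
|---|---|---|
| Triggering, switching | $mN\delta^{-1}$ | $(mN/T)^{1/(s+1)}$ |
| Triggering, dynamic | $mV\delta^{-2}$ | $(mV/T)^{1/(s+2)}$ |
| No triggering, switching | $mN\delta^{\min\{s-2,0\}}$ | $(mN/T)^{1/2}$ |
| No triggering, dynamic | $mV\delta^{\min\{s-3,0\}}$ | $(mV/T)^{1/3}$ |

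If the listed $\delta$ is below $1/T$, use $1/T$ instead. This makes $T\delta^s\le1$ and does not increase the bound on the last term. Substitution gives the four claimed bounds on the Bayesian regret, uniformly over priors.

Finally, there are finitely many deterministic rules mapping past records to actions, and Algorithm 1 is a mixture of them. Apply Proposition 1 to these rules. Take $\mathcal Y$ to be the set of pairs consisting of a sequence within the budget and a comparator, with expected regret as the payoff. We obtain one randomized algorithm that satisfies the same bound on every such pair. ∎

## B Omitted Proofs in Section 4

### B.1 The hard instance

Let $H$ and $K$ be as in Theorem 3, and set $W=2H^2$ and $g=\lfloor m/K\rfloor\ge2$. The construction has integer parameters $n\ge2H$ and $M\ge1$, and a parameter $\kappa\in\{1,(s+1)/2\}$. Define
$$\delta=\frac1{8H\sqrt n},\qquad\varepsilon=\frac{(\delta/\pi)^s}K,\qquad p=n^{1-\kappa},\qquad\ell=\Big\lfloor\frac{gn}{8p}\Big\rfloor .$$
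In both cases $\delta^{s-1}\le p\le1$. The choice $\kappa=1$ gives $p=1$, so there is no probabilistic triggering.

**Arms and actions.** There are $H$ groups of $g$ *positions*. Each position has one *tag* arm and $W$ pairs of *signal* arms. This uses $gK\le m$ arms, and the others are never triggered.

An action chooses one position from each group, so $|\mathbb S|=g^H$. It always triggers the tags of its positions. With probability $p$, decided by one independent coin, it also triggers all their signal arms. Thus Assumption 1 holds.

**Rewards.** The realized reward is
$$\tfrac12\,\mathbb I\{\text{the observed tags have even parity}\}+\frac1{2K}\sum_{\text{triggered signal arms }i}X_i .$$
For a mean vector $\mu$, let $\theta_{v,k}$ be the mean of the first arm in pair $k$ of position $v$, minus $1/2$. Define
$$\Psi_S(\mu)=\prod_{k=1}^W\frac{1+\prod_{v\in S}\cos(\pi\theta_{v,k}/\delta)}2,\qquad
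r_S(\mu)=\frac{1+\varepsilon\Psi_S(\mu)}4+\frac p{2K}\sum_{\text{signal arms }i\text{ of }S}\mu_i .$$

**Lemma 6.** *Each $r_S$ is monotone, takes values in $[0,1]$, and satisfies Assumptions 2 and 3.*

*Proof.* The range follows from $0\le\Psi_S\le1$. The function $\Psi_S$ is an average of products of cosines of distinct variables. Its partial derivatives of order $k$ are therefore bounded by $(\pi/\delta)^k$.

Since $\varepsilon\pi/(4\delta)\le p/(2K)$, we have $0\le\partial_ir_S\le p/K$ for the signal arms of $S$. All other first derivatives vanish. This proves monotonicity, Assumption 2, and Assumption 3 for $s=1$.

For $s>1$, derivatives of orders $2,\dots,a-1$ are at most $\varepsilon(\pi/\delta)^s\le1$. Between $\mu$ and $\mu'$, a derivative of order $a-1$ changes by at most
$$\frac\varepsilon4\Big(\frac\pi\delta\Big)^{a-1}\min\Big\{2,\frac\pi\delta\|\mu-\mu'\|_1\Big\}\le\frac\varepsilon2\Big(\frac\pi\delta\Big)^s\|\mu-\mu'\|_1^\gamma\le\|\mu-\mu'\|_1^\gamma.\qquad∎$$

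**The environment.** Draw $S^*$ uniformly. In every round, the tags outside $S^*$ are independent fair bits. With probability $(1+\varepsilon)/2$, the tags of $S^*$ are uniform among vectors of even parity, and otherwise they are uniform among vectors of odd parity. The tags of any action $S\ne S^*$ are then independent fair bits.

Divide the first $T_0=\min\{T,M\ell\}$ rounds into segments of length $\ell$, the last possibly shorter. Independently in each segment, do the following.

1. Give each position $v$ a *word* $w_v\in\{0,1\}^W$. The words are uniform, conditioned on the XOR of the words of $S^*$ being zero.
2. Independently for each $v,k$, draw $j$ from $\mathrm{Bin}(H,1/2)$ conditioned on having parity $w_{v,k}$. Set $\theta_{v,k}=j\delta$.
3. In each round of the segment, pair $(v,k)$ has outcome $(X,1-X)$, with an independent $X\sim\mathrm{Bernoulli}(1/2+\theta_{v,k})$.

The last distribution remains in force after round $T_0$. Since $0\le\theta_{v,k}\le H\delta$, the sequence satisfies
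$$N\le M,\qquad V\le(M-1)/\sqrt n.\tag{9}$$

At these means, $\Psi_S$ is $1$ if the XOR of the words of $S$ is zero, and $0$ otherwise. Call the sequence *valid* if, in every segment, only $S^*$ has zero XOR. For $S\ne S^*$ the XOR is uniform, and $g\le2^H$. The probability of an invalid sequence is therefore at most $Tg^H2^{-W}\le T2^{-H}\le0.01$.

Let $\mathbb D$ consist of the distributions that occur in valid sequences. On $\mathbb D$, the mean of the realized reward is exactly $r_S(\mu)$. The two means in each signal pair sum to one, so the linear part of $r_S$ is the same for all actions and rounds. Thus all expected rewards are constant over time, and $S^*$ beats every other action by $\varepsilon/4$.

### B.2 The optimal action stays hidden

**Lemma 7 (Moment Matching).** *For $w\in\{0,1\}$, let $P_w$ be the law of $n$ observations of a signal pair whose word bit is $w$, averaged over $\theta$. Then $\|P_0-P_1\|_{\mathrm{TV}}\le4^{-H}$.*

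*Proof.* Encode the observations as signs $\chi_1,\dots,\chi_n$. Given $\theta$, their density with respect to the uniform law is
$$\prod_{j=1}^n(1+2\theta\chi_j)=\sum_{A\subseteq[n]}(2\theta)^{|A|}\prod_{j\in A}\chi_j .$$
For $k<H$ we have $\sum_j(-1)^j\binom Hjj^k=0$, so the two laws of $\theta$ have the same $k$-th moment. For $k\ge H$, the $k$-th moments of $2\theta$ differ by at most $(2H\delta)^k$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$\sum_{k\ge H}n^k(2H\delta)^{2k}=\sum_{k\ge H}16^{-k}\le2\cdot16^{-H}.$$
Total variation is at most half the $L^2$ distance. ∎

**Lemma 8.** *For every algorithm, with probability at least $0.95$ the sequence is valid and $S^*$ is not played in the first $T_0$ rounds.*

*Proof.* For each segment and signal pair, list its successive observations in advance. Call the first $n$ entries the *head* of the list.

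Consider a modified experiment in which every head is drawn from $P_0$, regardless of the word bit. The rest of each list is drawn from its true conditional law given the head and the bit. By Lemma 7, the two experiments differ by at most $mT4^{-H}\le0.01$ in total variation.

Say that a position is *opened* in a segment when its signal arms are triggered for the $(n+1)$-th time. In the modified experiment, a word has no effect on the observations until its position is opened, so we may draw it at that moment. Let $\mathcal E$ be the event that, within the first $T_0$ rounds, the player plays $S^*$ or opens all positions of $S^*$ in a single segment.

Until $\mathcal E$ occurs, every newly drawn word is uniform and every observed tag vector is uniform, given $S^*$ and the past. Thus $\mathcal E$ has the same probability as in a null experiment where all words and tags are independent and uniform. In the null experiment, $S^*$ is independent of the entire interaction.

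There, $S^*$ is played with probability at most $Tg^{-H}\le0.01$. The number of rounds in a segment that trigger signal arms is binomial with mean at most $gn/8$. By the Chernoff bound, it exceeds $gn/2$ with probability at most $(e/4)^{gn/2}\le2^{-H}$. If it does not, at most $g/2$ positions are opened in each group. These include all positions of $S^*$ with probability at most $2^{-H}$.

A union bound over segments gives $\Pr\{\mathcal E\}\le0.01+2T2^{-H}\le0.03$. Adding the cost of the modification and the probability of an invalid sequence proves the lemma. ∎

### B.3 Proof of Theorem 3

On valid sequences the regret of every round is nonnegative. By Lemma 8, every algorithm therefore has a valid sequence on which
$$\mathrm{Reg}\ge0.95\cdot\frac\varepsilon4\cdot\min\{T,M\ell\}.$$
For a real number $x\ge1$, take $n=2H\lceil x\rceil$. Then $\varepsilon\gtrsim x^{-s/2}$ and $\ell\gtrsim mx^\kappa$, so
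$$\mathrm{Reg}\gtrsim x^{-s/2}\min\{T,\;mMx^\kappa\}.\tag{10}$$

**Switching case.** Take $M=N$. The choice $x=(T/(mN))^{1/\kappa}$ in (10) gives $\mathrm{Reg}\gtrsim T(mN/T)^{s/(2\kappa)}$. The choice $x=1$ gives $\mathrm{Reg}\gtrsim mN$.

**Dynamic case.** Take $M=1+\lfloor V\sqrt x\rfloor\ge V\sqrt x$, which respects the budget by (9). The choice $x=(T/(mV))^{2/(2\kappa+1)}$ gives $\mathrm{Reg}\gtrsim T(mV/T)^{s/(2\kappa+1)}$. The choice $x=1$ gives $\mathrm{Reg}\gtrsim mV$.

With $\kappa=(s+1)/2$, the exponents are $s/(s+1)$ and $s/(s+2)$. With $\kappa=1$, taking the better of the two choices of $x$ gives $\min\{s,2\}/2$ and $\min\{s,3\}/3$. The remaining properties stated in the theorem were verified in Section B.1. ∎
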